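\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite,hyperref}

\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{On the Singularity Degree of Arbitrary Semidefinite Relaxations\\ for $0$--$1$ Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shor relaxation of a $0$--$1$ program in $n$ variables can require $n$
facial-reduction steps, whereas the exact linear formulation of size $2^n$
never requires more than one. We show that no compact semidefinite formulation
combines the strength of the former with the regularity of the latter. Every
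formulation of size $2^{o(\sqrt n)}$ that is at least as strong as the Shor
relaxation has singularity degree at least $n-o(n)$ for some feasible system of
linearized quadratic equations. The Shor relaxation is therefore asymptotically
optimal in this class. A lower bound of order $n/\log n$ persists up to size
$2^{n/400}$. High singularity degree also occurs without constraints: every
such formulation of size $N$ has a quadratic objective whose optimal set has
singularity degree at least $n^{1/5}/(\log N)^{O(1)}$. In each case, the best
H\"older error-bound exponent is exponentially small in the stated bound. The
proofs also show that every polytope between the correlation polytope and the
Shor relaxation has semidefinite extension complexity $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}

A semidefinite relaxation of a binary quadratic program starts from a convex set
containing the matrices $\binom1x\binom1x^T$, $x\in\{0,1\}^n$. The objective
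and the constraints are linear in these matrices and are imposed on that set.
The Shor relaxation \cite{shor} is the basic choice. It can be strengthened by
McCormick or triangle inequalities, by higher moment matrices \cite{lasserre},
or by any other system of auxiliary variables and linear matrix inequalities.
The strongest choice is the convex hull of the rank-one matrices, the
correlation polytope.

Strength and size are not the only properties of a relaxation that matter. A
solver returns an approximate solution, and one needs to know that it is close
to an exact one. Sturm \cite{sturm} proved that a residual $\epsilon$ implies a
distance $O(\epsilon^{2^{-d}})$, where $d$ is the singularity degree. Hu
\cite{hu} showed that the Shor relaxation has $d\leq1$ under linear constraints
but can have $d=n$ under quadratic constraints, and stressed that this behavior
depends on the formulation. Indeed, a linear description of the correlation
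polytope has $d\leq1$ for every feasible instance, but it has exponential size.
This raises the question of whether high singularity degree is a defect of
particular relaxations that a better compact formulation would remove.

Our first result shows that it cannot be removed. Consider any semidefinite
formulation of size $N$ that is at least as strong as the Shor relaxation. Its
coefficients may be arbitrary real numbers, and it need not be symmetric or
efficiently constructible. If $\log N=o(\sqrt n)$, then some feasible system of
quadratic equations has singularity degree at least $n-o(n)$ in this
formulation. This matches the upper bound $n$ for the Shor relaxation. If
$N\leq2^{n/400}$, then the worst-case singularity degree is still at least
$n/(3\log n)$. The reason is geometric. For most linear forms $\ell$ in a
simple family, the projection of the correlation polytope onto the coordinates
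$(\ell,\ell^2)$ has a corner at the origin, while the projection of a small
relaxation contains an arc of a parabola through that corner.

Our second result concerns unconstrained problems. For every formulation as
above, there is a quadratic objective for which the relaxation is exact and the
optimal set has singularity degree at least $n^{1/5}/(\log N)^{O(1)}$. The
first result assumes that the constraints are only linearized, whereas
lift-and-project methods also multiply them by other polynomials. The second
result has no constraints to multiply. It applies directly to every
polynomial-size relaxation of Max-Cut with signed weights that refines the
standard semidefinite relaxation.

Both results are proved by constructing nearly feasible points that are far
from the solution set. They therefore bound the true error-bound exponent, and
not only the exponent guaranteed by Sturm's theorem.

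\paragraph{Relation to previous work.}
The known worst-case results concern specific relaxations. Besides the Shor
relaxation \cite{hu}, Hu \cite{hurlt} treated equality-generated SDP--RLT
relaxations, for which the worst case is $\lfloor n/2\rfloor$. Kang \cite{kang}
proved that degeneracy is benign for generic objectives when a Boolean moment
relaxation has a unique rank-one optimum. Our instances impose Sturm's
repeated-squaring chain on linear forms, as in \cite{hu}. The idea of using
knapsack forms in such a chain is due to Raghavendra and Weitz \cite{rw}, who
combined it with Grigoriev's degree bound \cite{grigoriev} to obtain
sum-of-squares proofs with very large coefficients; see also \cite{hakoniemi}.

Our model is that of extended formulations \cite{yannakakis,gpt}. Lee,
Raghavendra, and Steurer \cite{lrs} proved the first superpolynomial lower
bounds on the size of general semidefinite lifts of the correlation polytope.
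Kothari and Lin \cite{kl} and Pelleriti and Pokutta \cite{pp} recently obtained
nearly exponential and exponential bounds. These arguments approximate a
formulation by low-degree polynomials, and the resulting bounds weaken as the
gap to be certified tends to zero. Singularity degree depends on arbitrarily
small scales, so we need exact statements instead. We keep the random
restrictions of \cite{lrs,sherstov} but replace approximation by dimension
counting, in the spirit of \cite{smolensky,pr}. Our corollary on polytopes was
known for linear lifts \cite{bfps}.

\paragraph{Organization.}
Section~\ref{sec:prel} defines the model and recalls Sturm's error bound.
Section~\ref{sec:constraints} constructs the parabolic arcs and proves the
result for quadratic constraints. Section~\ref{sec:objective} proves the result
for unconstrained problems. Its numerical estimates are checked in
Appendix~\ref{app:parameters}.

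\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $[k]:=\{1,\ldots,k\}$, and logarithms are to base two. The real
symmetric matrices of order $N$ are denoted by $\Sym^N$, and the positive
semidefinite (PSD) ones by $\Sym^N_+$. The degree of a scalar or matrix-valued
function on $\{0,1\}^k$ or $\{\pm1\}^k$ is the degree of its multilinear
representation. The space of scalar functions of degree at most $j$ is
$\Pol_j$, with the cube determined by context. We use three standard facts.
\begin{itemize}
\item[(F1)] A nonzero element of $\Pol_j$ is nonzero on at least a fraction
$2^{-j}$ of the cube.
\item[(F2)] If $t_1,\ldots,t_s$ are independent and each takes every value with
probability at most $\alpha$, then a nonzero polynomial of degree $j$ vanishes
at $t$ with probability at most $j\alpha$. This is the Schwartz--Zippel lemma.
\item[(F3)] If $m$ is even and $j\leq m/2$, then the inclusion matrix of the
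$j$-subsets versus the $(m/2)$-subsets of $[m]$ has rank $\binom mj$ over $\R$
\cite{gottlieb}.
\end{itemize}

\subsection{Semidefinite formulations for binary programs}

The Shor relaxation of the binary cube is
\[
B_n:=\{Y\in\Sym^{n+1}_+\mid Y_{00}=1,\ Y_{ii}=Y_{0i}\ (i=1,\ldots,n)\}.
\]
A \emph{formulation of size $N$} consists of a system
$\mathcal S:=\{Z\in\Sym^N_+\mid\A(Z)=b\}$ and a linear map
$\pi:\Sym^N\to\Sym^{n+1}$ such that
\begin{equation}\label{eq:model}
\left\{\tbinom1x\tbinom1x^T\ \middle|\ x\in\{0,1\}^n\right\}
\subseteq\pi(\mathcal S)\subseteq B_n.
\end{equation}
The inclusions say that the formulation is valid and at least as strong as the
Shor relaxation. Several PSD blocks and linear inequalities can be placed along
the diagonal of $Z$. Comparing dimensions gives $N\geq n$. For each binary $x$,
we fix a lift $\rho(x)\in\mathcal S$ with $\pi(\rho(x))=\binom1x\binom1x^T$.

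For a polynomial $f$ of degree at most two, its linearization $[f]_Z$ is
obtained by replacing $1$, $x_i$, and $x_ix_j$ with the entries $Y_{00}$,
$Y_{0i}$, and $Y_{ij}$ of $Y=\pi(Z)$. It is linear in $Z$, and
$[f]_{\rho(x)}=f(x)$. For every affine function $\ell$, the second inclusion in
\eqref{eq:model} gives
\begin{equation}\label{eq:cs}
[\ell]_Z^2\leq[\ell^2]_Z\qquad(Z\in\mathcal S).
\end{equation}
The relaxation of the equations $f_1(x)=\cdots=f_r(x)=0$ is
\begin{equation}\label{eq:system}
\mathcal F:=\{Z\in\Sym^N_+\mid\A(Z)=b,\ [f_j]_Z=0\ (j=1,\ldots,r)\}.
\end{equation}
If the minimum of $[f]_Z$ over $\mathcal S$ is zero, then the optimal set has
this form with the single equation $[f]_Z=0$.

As usual for extended formulations, $\mathcal S$ and $\pi$ are fixed before the
instance is chosen. Some such condition is necessary, since a formulation
designed for one instance can be restricted to its minimal face in advance.

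\subsection{Singularity degree and error bounds}

Suppose that $\mathcal F\neq\emptyset$. Facial reduction \cite{bw} starts from
the face $F=\Sym^N_+$. Each step replaces $F$ by $F\cap W^\perp$, where
$\langle W,\cdot\rangle$ is nonnegative on $F$ and vanishes on the solutions of
the affine equations in \eqref{eq:system}. The \emph{singularity degree}
$\sd(\mathcal F)$ is the least number of steps after which $F$ is the smallest
face containing $\mathcal F$. Each step lowers the maximal rank in $F$, so the
Shor relaxation always has $\sd(\mathcal F)\leq n$. The formulation with one
nonnegative weight for each binary point has size $2^n$ and
$\sd(\mathcal F)\leq1$; see \cite[Lemma~2.1]{hu}.

We say that $\mathcal F$ has an \emph{error bound with exponent $\gamma$} if,
for every bounded set $\mathcal B\subseteq\mathcal S$, there is a constant $C$
with
\[
\dist(Z,\mathcal F)\leq C\max_j\bigl|[f_j]_Z\bigr|^\gamma
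\qquad(Z\in\mathcal B).
\]
Sturm's theorem states that this holds with $\gamma=2^{-\sd(\mathcal F)}$; see
\cite{sturm} and \cite[Sec.~4.5]{dw}.

\begin{lem}\label{lem:criterion}
Let $\ell$ be affine, with $[\ell]_Z=0$ for all $Z\in\mathcal F$. Suppose that
$Z(\theta)\in\mathcal S$ is a bounded family with
$[\ell]_{Z(\theta)}=c\theta$, $c\neq0$, and
$[f_j]_{Z(\theta)}=O(\theta^{2^s})$ for all $j$ as $\theta\downarrow0$. Then
$\mathcal F$ has no error bound with exponent greater than $2^{-s}$, and
$\sd(\mathcal F)\geq s$.
\end{lem}

\begin{proof}
The distance from $Z(\theta)$ to $\mathcal F$ is at least a positive multiple
of $\theta$. An error bound with exponent $\gamma$ thus gives
$\theta=O(\theta^{\gamma2^s})$, so $\gamma\leq2^{-s}$. Sturm's theorem gives
the second statement.
\end{proof}

\section{High singularity degree under quadratic constraints}
\label{sec:constraints}

\subsection{Parabolic arcs in small formulations}

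Fix an integer $D\geq2$, and put $m:=32D$ and $k:=3m$. Let $\mathcal V$ be the
set of vectors in $\{0,\pm1\}^k$ with exactly $m/2$ entries of each sign. In
this subsection, we use the variables $\zeta=2y-\mathbf1\in\{\pm1\}^k$, where
$y\in\{0,1\}^k$. For $a\in\mathcal V$, define
\[
\ell_a(\zeta):=\tfrac12a^T\zeta=a^Ty.
\]
The first lemma turns any small space of functions into low-degree polynomials.
It allows signed weights, and in return there is no approximation error.

\begin{lem}[Low-degree projections]\label{lem:projection}
Let $W$ be a linear space of functions on $\{\pm1\}^k$. For all but at most a
fraction $2^{-D}\dim W$ of the $m$-subsets $J\subseteq[k]$, there is a real
function $\mu$ such that the map
\begin{equation}\label{eq:Phi}
\Phi(f)(z):=\sum_{\zeta:\,\zeta_J=z}\mu(\zeta)f(\zeta),
\qquad z\in\{\pm1\}^J,
\end{equation}
satisfies $\Phi(1)=1$ and $\Phi(W)\subseteq\Pol_D$.
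\end{lem}

\begin{proof}
Write $\zeta^J:=\prod_{j\in J}\zeta_j$, and let
$\mathcal Y:=\Pol_{m-1}+\spn(W\cdot\Pol_{m-D-1})$. The monomials of degree $m$
are linearly independent modulo $\Pol_{m-1}$. Since
$\binom k{j-1}\leq\frac12\binom kj$ for $j\leq m$, the number of them in
$\mathcal Y$ is at most
\[
\dim W\cdot\dim\Pol_{m-D-1}\leq2^{-D}\binom km\dim W.
\]
If $\zeta^J\notin\mathcal Y$, choose a function $\nu$ orthogonal to
$\mathcal Y$ with $\sum_\zeta\nu(\zeta)\zeta^J=1$, and set
$\mu(\zeta):=2^m\zeta^J\nu(\zeta)$. For $T\subseteq J$, the coefficient of
$z^T$ in $\Phi(f)$ is $\sum_\zeta\nu(\zeta)f(\zeta)\zeta^{J\setminus T}$. This
vanishes when $f\in W$ and $|T|>D$. For $f=1$, it is one if $T=\emptyset$ and
zero otherwise.
\end{proof}

For $a\in\mathcal V$ with support $J$, let
$H_a:=\{z\in\{\pm1\}^J\mid\ell_a(z)=0\}$. Two vectors with support $J$ are
\emph{separated} if they agree in at least $2D$ positions of $J$ and differ in
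at least $2D$ positions.

\begin{lem}[Division]\label{lem:division}
Let $a,b\in\mathcal V$ have support $J$. On $\{\pm1\}^J$, the following hold.
\begin{itemize}
\item[(i)] Multiplication by $\ell_a$ is a bijection from $\Pol_{D-1}$ onto the
space of elements of $\Pol_D$ that vanish on $H_a$.
\item[(ii)] If $a$ and $b$ are separated and $h\in\Pol_{D-1}$ vanishes on
$H_a\setminus H_b$, then $h$ vanishes on $H_a$.
\end{itemize}
\end{lem}

\begin{proof}
By (F1), a function of degree less than $D$ on a $D$-dimensional cube cannot be
nonzero at exactly one vertex.

For (i), suppose that $h\in\Pol_{D-1}$ and $\ell_ah=0$, so that $h$ vanishes
outside $H_a$. Given $z\in H_a$, choose $D$ coordinates with $a_jz_j=-1$.
Flipping any nonempty subset of them leads out of $H_a$. Hence $h(z)=0$, and the
map is injective. By (F3), applied after the change of variables
$z_j\mapsto a_jz_j$, the restriction of $\Pol_D$ to $H_a$ has dimension at
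least $\binom mD$. The kernel of this restriction thus has dimension at most
$\dim\Pol_{D-1}$, which gives surjectivity.

For (ii), let $z\in H_a\cap H_b$. The numbers $a_jz_j$ sum to zero over the
positions where $a$ and $b$ agree, and also over those where they differ. We
can therefore choose $D$ disjoint pairs, each consisting of a position of the
first kind with $a_jz_j=-1$ and one of the second kind with $a_jz_j=1$.
Flipping a pair preserves $\ell_a$ and increases $\ell_b$. On the
$D$-dimensional cube generated by these flips, $h$ has degree less than $D$ and
vanishes away from $z$. Hence $h(z)=0$.
\end{proof}

\begin{thm}\label{thm:arc}
Let $\rho:\{\pm1\}^k\to\Sym^N_+$ be any map. For all but at most a fraction
$2N^22^{-D}$ of the vectors $a\in\mathcal V$, there are $c>0$ and real weights
$\omega_\theta(\zeta)$, polynomial in $\theta$, such that, for all sufficiently
small $|\theta|$,
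\begin{equation}\label{eq:arc}
\sum_\zeta\omega_\theta=1,\qquad
\sum_\zeta\omega_\theta\ell_a=\theta,\qquad
\sum_\zeta\omega_\theta\ell_a^2=c\theta^2,\qquad
\sum_\zeta\omega_\theta\rho\succeq0.
\end{equation}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:projection} to the span of the entries of $\rho$. This
excludes at most a fraction $N^22^{-D}$ of the supports. Fix any remaining
support $J$, and let $P:=\Phi(\rho)$, a symmetric matrix function of degree at
most $D$. For $a$ with support $J$, define
\[
\mathcal N_a:=\{g\in\R^N\mid\rho(\zeta)g=0\text{ whenever }\ell_a(\zeta)=0\}.
\]
If $g\in\mathcal N_a$, then $Pg$ vanishes on $H_a$ by \eqref{eq:Phi}.
Lemma~\ref{lem:division}(i) gives
\[
Pg=\ell_aU_{a,g},\qquad U_{a,g}\in(\Pol_{D-1})^N.
\]
Call $a$ \emph{exceptional} if $g^TU_{a,g}(z)\neq0$ for some
$g\in\mathcal N_a$ and $z\in H_a$.

We first show that few vectors are exceptional. Let $\mathcal C$ be a maximal
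set of pairwise separated exceptional vectors. For each $a\in\mathcal C$, choose
witnesses $g_a$ and $z_a$, and write $U_a:=U_{a,g_a}$. For distinct
$a,b\in\mathcal C$, symmetry of $P$ gives
\[
\ell_b\,g_a^TU_b=g_a^TPg_b=\ell_a\,g_b^TU_a.
\]
Thus $g_a^TU_b$ vanishes on $H_a\setminus H_b$, and therefore on $H_a$ by
Lemma~\ref{lem:division}(ii). The functional $U\mapsto g_a^TU(z_a)$ is
consequently nonzero at $U_a$ and zero at every other $U_b$. It follows that
the $U_a$ are linearly independent, so
$|\mathcal C|\leq N\dim\Pol_{D-1}\leq N(32e)^D$. At most $2(16e)^{2D}$ vectors
fail to be separated from a given one. Hence the fraction of exceptional
vectors among those with support $J$ is at most
\[
\frac{2N(32e)^D(16e)^{2D}}{\binom m{m/2}}
\leq\frac{2N\,2^{18D}}{2^{26D}}\leq N2^{-D}.
\]

Now let $a$ be nonexceptional. We claim that
\begin{equation}\label{eq:notspan}
\ell_a\notin\spn\bigl(\{1,\ell_a^2\}\cup\{g^T\rho g\mid g\in\mathcal N_a\}\bigr).
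\end{equation}
Suppose that $\ell_a=\alpha+\beta\ell_a^2+\sum_j\gamma_jg_j^T\rho g_j$.
Evaluation at a zero of $\ell_a$ gives $\alpha=0$. Since $\Phi(1)=1$, the map
$\Phi$ fixes every function of $\zeta_J$. Applying it gives
\[
\ell_a\cdot\Bigl(1-\beta\ell_a-\sum_j\gamma_jg_j^TU_{a,g_j}\Bigr)=0.
\]
The second factor lies in $\Pol_{D-1}$ and equals one on $H_a$. This
contradicts Lemma~\ref{lem:division}(i) and proves \eqref{eq:notspan}.

By \eqref{eq:notspan}, there is a function $\xi$ such that
$\sum\xi=\sum\xi\ell_a^2=0$, $\sum\xi\ell_a=1$, and the quadratic form of
$B:=\sum\xi\rho$ vanishes on $\mathcal N_a$. Let $\mu_0$ and $\mu_1$ be the
uniform probability distributions on $\{\zeta\mid\ell_a(\zeta)=0\}$ and on
$\{\pm1\}^k$, respectively. Set
\[
\omega_\theta:=(1-C\theta^2)\mu_0+\theta\xi+C\theta^2\mu_1.
\]
The three equations in \eqref{eq:arc} hold with $c=Cm/4$.

It remains to choose $C>0$. Put $Q:=\sum\mu_0\rho$ and $R:=\sum\mu_1\rho$. The
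range of every $\rho(\zeta)$ lies in the range of $R$, so we restrict to that
space and assume $R\succ0$. Note that $\ker Q=\mathcal N_a$. With respect to
the range and the kernel of $Q$,
\[
\sum_\zeta\omega_\theta\rho=
\begin{pmatrix}
Q_{11}+O(\theta)&\theta B_{12}+O(\theta^2)\\
\theta B_{12}^T+O(\theta^2)&C\theta^2R_{22}
\end{pmatrix}.
\]
The Schur complement is
$\theta^2\bigl(CR_{22}-B_{12}^TQ_{11}^{-1}B_{12}+O(\theta)\bigr)$. It is PSD if
$C$ is first chosen large and $|\theta|$ is then sufficiently small.
\end{proof}

For an integral linear form $\ell$, the inequality $\ell^2\geq\epsilon\ell$
holds at all binary points when $0<\epsilon\leq1$. The theorem shows that a
small formulation cannot imply these inequalities, however weak they are made.

\begin{cor}\label{cor:polytope}
Suppose that a formulation has size $N$ with $2N^2<2^{\lfloor n/96\rfloor}$.
Then there is a linear form $\ell$ with coefficients in $\{0,\pm1\}$ such that
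$[\ell^2]_Z\geq\epsilon[\ell]_Z$ is not valid on $\mathcal S$ for any
$\epsilon>0$. Moreover, $\pi(\mathcal S)$ is not a polytope.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:arc}, with $D=\lfloor n/96\rfloor$, to the lifts of a
$k$-dimensional face of the cube. A PSD affine combination of lifts lies in
$\mathcal S$. Hence the image of $\mathcal S$ under
$Z\mapsto([\ell]_Z,[\ell^2]_Z)$ contains $(\theta,c\theta^2)$ for small
$\theta$, which proves the first statement. If $\pi(\mathcal S)$ were a
polytope, this image would have finitely many vertices. By \eqref{eq:cs}, all
of them would satisfy the inequality for a sufficiently small $\epsilon>0$.
\end{proof}

\subsection{A construction with singularity degree
\texorpdfstring{$n-o(n)$}{n-o(n)}}

For linear forms $\ell_1,\ldots,\ell_s$, consider the binary system
\begin{equation}\label{eq:chain}
\ell_i(x)^2-\ell_{i+1}(x)=0\quad(i=1,\ldots,s-1),\qquad\ell_s(x)^2=0.
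\end{equation}
It has the solution $x=0$. We want a parabolic arc for each $\ell_i$ along
which all other forms vanish. Disjoint blocks of variables would give only
$s=n/k$. To do better, we let the supports overlap and cancel the overlaps with
slack variables.

\begin{lem}\label{lem:assembly}
Consider a formulation of size $N$, and let $k=96D$ with $2sN^2<2^D$. Let
$T_1,\ldots,T_s$ be $k$-subsets of $[u]$, and let $\tau_1,\ldots,\tau_s$ be
linear forms on $\{0,1\}^v$, where $u+v\leq n$. Assume the following.
\begin{itemize}
\item[$(*)$] For each $i$ and each $\beta\in\mathbb Z^s$ with $\beta_i=0$ and
$|\beta_j|\leq|T_i\cap T_j|$ for all $j$, there is $w\in\{0,1\}^v$ with
$\tau_j(w)=\beta_j$ for all $j$.
\end{itemize}
Then there are $a_i\in\{0,\pm1\}^u$ such that, for
$\ell_i(y,w):=a_i^Ty-\tau_i(w)$, the relaxation $\mathcal F$ of
\eqref{eq:chain} has $\sd(\mathcal F)\geq s$ and no error bound with exponent
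greater than $2^{-s}$.
\end{lem}

\begin{proof}
Choose the $a_i$ independently, with $a_i$ uniform in a copy of $\mathcal V$ on
$T_i$ and zero elsewhere. Fix $i$. For each binary $y$ supported on $T_i$, use
$(*)$ to choose $w(y)$ with
\[
\tau_i(w(y))=0,\qquad\tau_j(w(y))=a_j^Ty\quad(j\neq i),
\]
and set the unused variables to zero. This embeds $\{0,1\}^{T_i}$ in
$\{0,1\}^n$. On the image, $\ell_i=a_i^Ty$ and $\ell_j=0$ for $j\neq i$. The
embedding does not depend on $a_i$, so we may apply Theorem~\ref{thm:arc} to
its composition with $\rho$, conditionally on the other vectors $a_j$. By a
union bound, some choice of the $a_i$ works for all $i$. We obtain polynomial
curves $Z_i(\theta)$, contained in $\mathcal S$ for small $|\theta|$, with
\[
[\ell_i]_{Z_i(\theta)}=\theta,\qquad
[\ell_i^2]_{Z_i(\theta)}=c_i\theta^2,\qquad
[\ell_j]_{Z_i(\theta)}=[\ell_j^2]_{Z_i(\theta)}=0\quad(j\neq i).
\]
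Put $\theta_1:=\theta$, $\theta_{i+1}:=c_i\theta_i^2$, and
$Z(\theta):=\frac1s\sum_iZ_i(\theta_i)\in\mathcal S$. This point satisfies the
first $s-1$ linearized equations exactly, and
\[
[\ell_s^2]_{Z(\theta)}=O(\theta^{2^s}),\qquad[\ell_1]_{Z(\theta)}=\theta/s.
\]
On $\mathcal F$, repeated use of \eqref{eq:cs} gives
$[\ell_s]_Z=\cdots=[\ell_1]_Z=0$. Lemma~\ref{lem:criterion} now applies.
\end{proof}

\begin{thm}\label{thm:constraints}
For every $\epsilon\in(0,1)$, there is $c_\epsilon>0$ such that the following
holds for all sufficiently large $n$. For every formulation of size
$N\leq2^{n/400}$, there is a system \eqref{eq:chain} with integer coefficients
whose relaxation $\mathcal F$ has $\sd(\mathcal F)\geq s$ and no error bound
with exponent greater than $2^{-s}$, where
\[
s\geq
\begin{cases}
(1-\epsilon)n,&\text{if }N\leq2^{c_\epsilon\sqrt n},\\
n/(3\log n),&\text{otherwise}.
\end{cases}
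\]
In the first case, the forms $\ell_i$ have coefficients in $\{0,\pm1\}$.
\end{thm}

\begin{proof}
Take $D:=\lceil\log(4nN^2)\rceil$ and $k:=96D$. Then $k\leq n/2$ for large $n$.
It suffices to provide the data in Lemma~\ref{lem:assembly}.

For the second case, take $u=k$ and $T_i=[k]$. Let each $\tau_i$ be the two's
complement value of its own block of $r:=\lceil\log(k+1)\rceil+1$ bits. It
takes all integer values in $[-k,k]$, so $(*)$ holds. We may take
$s=\lfloor(n-k)/r\rfloor\geq n/(3\log n)$.

For the first case, we use lines over a finite field, as in the designs of
\cite{nw}. Let $h:=\lceil4/\epsilon\rceil$. By the prime number theorem, there
is a prime $p$ with
\[
(1-\epsilon/2)n\leq(h+1)p^2\leq(1-\epsilon/4)n.
\]
If $c_\epsilon$ is small enough, then $k\leq p$ and $hkp\leq\epsilon n/4$.
Index $y$ by $[h]\times[k]\times\mathbb F_p$, and index $w$ by
$\{0,\ldots,h\}\times\mathbb F_p^2$. For $r\in[h]$ and
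$\alpha\in\mathbb F_p^2$, define
\[
T_{r,\alpha}:=\{(r,j,\alpha_1j+\alpha_2)\mid j\in[k]\},\qquad
\tau_{r,\alpha}(w):=w_{r,\alpha}-w_{0,\alpha}.
\]
Then $u+v\leq n$ and $s=hp^2\geq(1-\epsilon)n$. Two distinct sets share at most
one element, and they are disjoint unless they have the same first index. Thus
a vector $\beta$ in $(*)$ has entries in $\{0,\pm1\}$ and is supported on a
single first index $r$. We realize it separately for each $\alpha$. If
$\beta_{r,\alpha}\geq0$, set $w_{r,\alpha}=\beta_{r,\alpha}$ and
$w_{r',\alpha}=0$ for all $r'\neq r$. If $\beta_{r,\alpha}=-1$, set
$w_{r,\alpha}=0$ and $w_{r',\alpha}=1$ for all $r'\neq r$, including $r'=0$.
This verifies $(*)$.
\end{proof}

The upper bounds in Section~\ref{sec:prel} show that the theorem is sharp in
two respects. The least worst-case singularity degree of a polynomial-size
formulation is $(1-o(1))n$. The least size of a formulation with bounded
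singularity degree is $2^{\Theta(n)}$.

\section{High singularity degree without constraints}\label{sec:objective}

We now move the chain into the objective by summing the squares of its
equations. The curves of Section~\ref{sec:constraints} satisfy those equations
only on average and no longer suffice. We need points of $\mathcal S$ at which
the forms $\ell_i$ behave like prescribed real constants, with zero variance.

The plan is to construct a polynomial family of matrices that passes through a
PSD matrix of maximal rank in the family. Such a family remains PSD nearby. The
main work is to ensure that the maximal rank is attained at a PSD matrix.

Fix $s$ and $N$, and let $D$ be an integer with $s,N\leq2^D$ that exceeds a
sufficiently large absolute constant. Choose a prime $p$ with
$sD^{16}\leq p\leq2sD^{16}$, and set
\begin{equation}\label{eq:parameters}
M:=D^2,\qquad w:=2D,\qquad m:=swM,\qquad q:=p^2,\qquad R:=p^{d+1},
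\end{equation}
where $d\geq0$ is the least integer for which $R\geq D^{3D}$. Define
\[
\eta:=N^2(m/q)^D,\qquad
\varepsilon:=16Rq^d\eta+q^me^{-p/8},\qquad
\delta:=4N^2/R.
\]
Appendix~\ref{app:parameters} verifies that
\begin{equation}\label{eq:estimates}
d<m\leq p,\qquad R^2\varepsilon\leq1,\qquad(4M)^D\delta\leq1/12.
\end{equation}

Let $\Omega:=\{0,1\}^{m\times q}$. A \emph{pointer} $y\in[q]^m$ selects one
entry from each row of $x\in\Omega$, giving
$x_y:=(x_{j,y_j})_{j\in[m]}\in\{0,1\}^m$. In the next two subsections,
$\rho:\Omega\to\Sym^N_+$ is any map for which some linear functional
$\lambda_0$ satisfies $\lambda_0(\rho(x))=1$ for all $x$. Random choices are
uniform, and the density of a subset of $\Omega$ is its probability.

\subsection{Polynomial families through binary points}

For $X\subseteq\Omega$, a pointer $y$, and $z\in\{0,1\}^m$, define
\[
S_X(y,z):=\spn\{\rho(x)\mid x\in X,\ x_y=z\}.
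\]
Let $\mathcal H_X(y)$ be the linear space of maps $\Phi:\{0,1\}^m\to\Sym^N$ of
degree at most $D$ such that $\Phi(z)\in S_X(y,z)$ for all $z$. Its values at
$z$ form a subspace
\[
E_X(y,z):=\{\Phi(z)\mid\Phi\in\mathcal H_X(y)\}\subseteq S_X(y,z).
\]
We seek $X$ and $y$ for which equality holds at almost every $z$. With $X$
fixed, say that $x$ \emph{fits} $y$ if $\rho(x)\in E_X(y,x_y)$.

\begin{lem}\label{lem:fit}
For every $X\subseteq\Omega$, the probability over $x\in\Omega$ and $y$ that
$x\in X$ and $x$ does not fit $y$ is at most $\eta$.
\end{lem}

\begin{proof}
Let $\chi(z)$ be the vector of multilinear monomials of degree less than $m-D$.
Fix $x\in X$ and $y$, and suppose that
\begin{equation}\label{eq:tensor}
\rho(x)\otimes\chi(x_y)\in
\spn\{\rho(x')\otimes\chi(x'_y)\mid x'\in X,\ x'_y\neq x_y\}.
\end{equation}
Grouping the terms of this relation by the value of $x'_y$ gives matrices
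$V(z)\in S_X(y,z)$ with $V(x_y)=\rho(x)$ and $\sum_zV(z)\otimes\chi(z)=0$.
Thus the Fourier expansion of $V$ contains only characters of degree at least
$m-D$. Multiplying $V$ by the parity function gives an element of
$\mathcal H_X(y)$ with value $\pm\rho(x)$ at $x_y$. Hence $x$ fits $y$.

If $x\in X$ does not fit $y$, a linear functional therefore separates the two
sides of \eqref{eq:tensor}. It defines a function $F$ on $\Omega$ with
$F(x)\neq0$ and $F(x')=0$ whenever $x'\in X$ and $x'_y\neq x_y$. This function
is a linear combination of products of an entry of $\rho$ with a monomial of
degree less than $m-D$ that uses at most one variable from each row. These
products span a fixed space of dimension at most
\[
N^2\sum_{j>D}\binom mjq^{m-j}\leq\eta q^m.
\]

Fix $o\in\Omega$, and obtain $x^y$ from $o$ by flipping the entries selected by
$y$. Consider the pointers $y$ such that $x^y\in X$ and $x^y$ does not fit $y$,
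with their functions $F_y$. For two distinct such pointers,
$(x^{y'})_y\neq(x^y)_y$, so $F_y(x^{y'})=0$. Since $F_y(x^y)\neq0$, the $F_y$
are linearly independent, and there are at most $\eta q^m$ of them. When $o$
and $y$ are random, the pair $(x^y,y)$ is uniform, and the result follows.
\end{proof}

The points that do not fit depend on $y$, and there are too many pointers to
discard all of them. The next lemma overcomes this difficulty.

\begin{lem}\label{lem:amplify}
For every $X\subseteq\Omega$, there is $X^+\subseteq X$ such that
$X\setminus X^+$ has density at most $\varepsilon$ and
$S_{X^+}(y,z)\subseteq E_X(y,z)$ for all but at most a fraction $2N^2/R$ of the
pairs $(y,z)$.
\end{lem}

\begin{proof}
Let $\mathcal C\subseteq\mathbb F_p^m$ consist of the evaluations of the
univariate polynomials of degree at most $d$ at $m$ fixed points. It is a
linear space with $R$ elements, and each nonzero element has at most $d$ zero
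entries. A \emph{frame} is a tuple $\kappa$ of injections
$\kappa_j:\mathbb F_p\to[q]$, $j\in[m]$. It assigns to $\sigma\in\mathcal C$
the pointer $\kappa(\sigma):=(\kappa_j(\sigma_j))_j$. Given $x$ and $\kappa$,
write $E_\sigma:=E_X(\kappa(\sigma),x_{\kappa(\sigma)})$, and call the pair
\emph{successful} if
\[
\bigcap_{\sigma\neq0}E_\sigma\subseteq E_0.
\]
This event depends on $x$ only through the entries selected by the frame.

In any family of subspaces of $\Sym^N$, at most $N^2$ members fail to contain
the intersection of the others. Indeed, each such member omits a vector that
lies in all the others, and these vectors are linearly independent. Translation
by an element of $\mathcal C$ permutes the indices $\sigma$ and preserves the
distribution of the frame. Hence a random pair $(x,\kappa)$ is unsuccessful
with probability at most $N^2/R$.

Let $\phi_y(x)$ be the probability of success over frames with $\kappa(0)=y$.
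Call $(y,z)$ \emph{regular} if the mean of $\phi_y$ on $\{x\mid x_y=z\}$ is at
least $1/2$. By Markov's inequality, at most a fraction $2N^2/R$ of the pairs
are not regular. We claim that, for regular $(y,z)$,
\begin{equation}\label{eq:concentration}
\Pr\bigl[\phi_y(x)<1/4\ \big|\ x_y=z\bigr]\leq e^{-p/8}.
\end{equation}
We use Hoeffding's argument for $U$-statistics \cite{hoeffding}. In each row,
randomly order the $q-1=(p+1)(p-1)$ positions other than $y_j$ and cut them into
$p+1$ equal segments. This produces $p+1$ frames, each uniform subject to
$\kappa(0)=y$. For fixed orderings, their success indicators are independent
functions of $x$, given $x_y=z$. Their average, averaged over the orderings, is
$\phi_y(x)$. Centering each indicator and applying Jensen's inequality and
Hoeffding's lemma gives
\[
\mathbb E\exp\bigl(-t(\phi_y-\mathbb E\phi_y)\bigr)
\leq\exp\Bigl(\frac{t^2}{8(p+1)}\Bigr).
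\]
Taking $t=p+1$ proves \eqref{eq:concentration}.

Obtain $X^+$ by deleting two kinds of points from $X$. First delete each $x$
with $\phi_y(x)<1/4$ for some $y$ such that $(y,x_y)$ is regular. These points
have density at most $q^me^{-p/8}$. Then delete each $x$ that fails to fit more
than a fraction $1/(16Rq^d)$ of the pointers. By Lemma~\ref{lem:fit}, these
have density at most $16Rq^d\eta$.

Let $x\in X^+$, with $(y,x_y)$ regular, and choose a random frame with
$\kappa(0)=y$. For $\sigma\neq0$, the pointer $\kappa(\sigma)$ is uniform on a
set of size at least $(q-1)^{m-d}\geq q^{m-d}/2$. Thus $x$ fails to fit it with
probability at most $1/(8R)$. Since $\phi_y(x)\geq1/4>1/8$, there is a
successful frame for which $x$ fits every $\kappa(\sigma)$ with $\sigma\neq0$.
Then $\rho(x)\in\bigcap_{\sigma\neq0}E_\sigma\subseteq E_X(y,x_y)$.
\end{proof}

\begin{lem}\label{lem:full}
There are $X\subseteq\Omega$ and a pointer $y$ such that
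$E_X(y,z)=S_X(y,z)\neq\{0\}$ for all but at most a fraction $\delta$ of the
points $z$.
\end{lem}

\begin{proof}
Put $X_0:=\Omega$ and $X_{j+1}:=X_j^+$. The mean of $\dim S_{X_j}(y,z)$ over
$(y,z)$ is nonincreasing in $j$ and lies in $[0,N^2]$. Hence, for some $j<R$,
we have $S_{X_{j+1}}(y,z)=S_{X_j}(y,z)$ outside a fraction $N^2/R$ of the
pairs. By Lemma~\ref{lem:amplify}, $E_{X_j}(y,z)$ lies between these two spaces
outside a further fraction $2N^2/R$. Finally, the fraction of pairs with
$S_{X_j}(y,z)=\{0\}$ is at most the density of $\Omega\setminus X_j$, which is
at most $R\varepsilon\leq1/R$. Take $X=X_j$ and average over $y$.
\end{proof}

\subsection{Prescribing real values of linear forms}

Divide the $m$ rows into groups of size $M$, indexed by
$(i,g)\in[s]\times\{0,\ldots,w-1\}$. The groups with first index $i$ form the
$i$th \emph{block}. For $z\in\{0,1\}^m$, let $u(z)\in\mathbb Z^{sw}$ be its
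vector of group sums. A nonempty set on which these sums are prescribed is an
\emph{orbit}.

\begin{lem}\label{lem:orbit}
If a function $h$ of degree at most $j$ is not identically zero on an orbit $O$,
then it is nonzero on at least a fraction $M^{-j}$ of $O$.
\end{lem}

\begin{proof}
We use induction on $j$, allowing groups of any sizes at most $M$. The claim is
clear if $h$ is constant on $O$. Otherwise, exchanging two coordinates $a,b$ of
some group changes $h$ at some point of $O$. The difference
$h|_{z_a=1,z_b=0}-h|_{z_a=0,z_b=1}$ has degree at most $j-1$ and is not
identically zero on the corresponding orbit $O'$ in the other coordinates. Each
point of its support in $O'$ gives a distinct point of the support of $h$ in
$O$. If the group has size $M'$ and sum $u$, then $0<u<M'$ and
\[
\frac{|O'|}{|O|}=\frac{u(M'-u)}{M'(M'-1)}\geq\frac1M.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:interpolation}
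There are affine functions $\ell_1,\ldots,\ell_s$ with integer coefficients and
a common zero in $\Omega$, with $\ell_i$ depending only on the $i$th block, and
a continuous map $t\mapsto Z(t)$ defined near $0\in\R^s$, such that the
following hold.
\begin{itemize}
\item[(i)] $Z(t)$ is PSD and is an affine combination of the matrices
$\rho(x)$.
\item[(ii)] If a linear functional $\lambda$ and a polynomial $h$ of degree at
most four satisfy $\lambda(\rho(x))=h(\ell_1(x),\ldots,\ell_s(x))$ on $\Omega$,
then $\lambda(Z(t))=h(t)$.
\end{itemize}
\end{thm}

\begin{proof}
Take $X$ and $y$ from Lemma~\ref{lem:full}, and call $z$ \emph{full} if it
satisfies the conclusion of that lemma. Define $\Lambda:\R^{sw}\to\R^s$ by
$\Lambda(u)_i:=\sum_g2^gu_{ig}$. We call $\Lambda(u(z))$ the \emph{level} of
$z$, and put $L(x):=\Lambda(u(x_y))$.

We first pass from the cube to real variables by symmetrization \cite{mp}. The
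average of a multilinear monomial over the orbit with sums $u$ is a polynomial
in $u$ of the same degree. For $\Phi\in\mathcal H_X(y)$ and $\psi\in\Pol_D$,
the orbit average of $\psi\Phi$ is thus a polynomial map on $\R^{sw}$ of degree
at most $2D$, with values in $\spn\rho(\Omega)$. Let $\mathcal G$ be the span
of these maps, and set
\[
\mathcal E(t):=\spn\{\Psi(u)\mid\Psi\in\mathcal G,\ u\in\R^{sw},\ \Lambda(u)=t\}.
\]
Fix a linear right inverse $\iota$ of $\Lambda$, and let $\mathcal Q$ be the
span of the maps $t\mapsto\Psi(u^0+\iota t)$ with $\Psi\in\mathcal G$ and
$u^0\in\ker\Lambda$. Its elements have degree at most $2D$, and
\begin{equation}\label{eq:family}
\mathcal E(t)=\{P(t)\mid P\in\mathcal Q\}.
\end{equation}

We claim that, with probability at least $3/4$, the level $\tau$ of a random
$z$ satisfies
\begin{equation}\label{eq:positive}
\mathcal E(\tau)=\spn\{\rho(x)\mid x\in X,\ x_y\text{ is full},\ L(x)=\tau\}
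\neq\{0\}.
\end{equation}
The inclusion $\supseteq$ holds for every $\tau$. Indeed, let $\lambda$
annihilate $\mathcal E(\tau)$, and let $\Phi\in\mathcal H_X(y)$. Taking
$\psi=\lambda\circ\Phi$ shows that $(\lambda\circ\Phi)^2$ has mean zero on every
orbit of level $\tau$. Hence $\lambda$ annihilates $E_X(y,z')$ for every $z'$
of that level.

For the reverse inclusion, choose $\lfloor M/3\rfloor$ triples of coordinates
of each type $(i,g)$, $g<w-1$. A triple of this type has two coordinates in
group $(i,g)$ and one in group $(i,g+1)$, and all triples are disjoint. A
triple is \emph{active} at $z$ if it reads $110$ or $001$. Switching between
these two patterns preserves the level. The points reachable from $z$ by
switches form a cube $\Gamma(z)$, and these cubes partition $\{0,1\}^m$.

Call an orbit \emph{bad} if at least a fraction $M^{-D}$ of its points are not
full. A random point lies in a bad orbit with probability at most $M^D\delta$.
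Each of the following conditions fails with probability at most $1/12$:
\begin{itemize}
\item[(a)] $z$ is full;
\item[(b)] less than a fraction $4^{-D}$ of $\Gamma(z)$ lies in bad orbits;
\item[(c)] at least $2D$ triples of each type are active at $z$.
\end{itemize}
For (a) and (b), this follows from \eqref{eq:estimates} and Markov's
inequality. For (c), see Appendix~\ref{app:parameters}.

Assume these conditions. By (a), the span in \eqref{eq:positive} is nonzero.
Let $\lambda$ annihilate it. For each $\Phi\in\mathcal H_X(y)$, the function
$\lambda\circ\Phi$ vanishes at the full points of level $\tau$. By
Lemma~\ref{lem:orbit}, it vanishes on every orbit of that level which is not
bad. Thus, for $\Psi\in\mathcal G$, the function
$z'\mapsto\lambda(\Psi(u(z')))$ is nonzero on less than a fraction $4^{-D}$ of
$\Gamma(z)$. It has degree at most $2D$ in the switches, so it vanishes on
$\Gamma(z)$ by (F1). The vectors $u(z')$, $z'\in\Gamma(z)$, form a product grid
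in the directions $2e_{ig}-e_{i,g+1}$, which are a basis of $\ker\Lambda$. By
(c), this grid has more than $2D$ points in each direction. Therefore
$\lambda\circ\Psi$ vanishes on the whole affine space $\Lambda^{-1}(\tau)$.
This proves the claim.

Let $G$ be the set of levels satisfying \eqref{eq:positive}. The components of
a random level are independent. Each takes any given value with probability at
most $2^{-w}$, as one sees by fixing all but one coordinate in each group. By
(F2), no nonzero polynomial of degree at most $2DN+4<2^w/2$ vanishes on $G$.

Let $r$ be the largest rank of $P(t)$ over all $P\in\mathcal Q$ and $t\in\R^s$.
Some $r\times r$ minor of some element of $\mathcal Q$ is a nonzero polynomial
of degree at most $2DN$. Hence $\mathcal E(\tau^0)$ contains a matrix of rank
$r$ for some $\tau^0\in G$. Let $Q$ be the average of the PSD matrices listed
in \eqref{eq:positive} for $\tau^0$. Its range contains the range of every
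matrix in $\mathcal E(\tau^0)$, so it has rank $r$. By \eqref{eq:family}, there
is $P\in\mathcal Q$ with $P(\tau^0)=Q$. Near $\tau^0$, the matrix $P(t)$ has at
least $r$ positive eigenvalues and rank at most $r$. It is therefore PSD.

Set $\ell_i:=L_i-\tau^0_i$ and
\[
Z(t):=\frac{P(\tau^0+t)}{\lambda_0(P(\tau^0+t))}.
\]
The denominator equals one at $t=0$, so (i) holds. The $\ell_i$ have a common
zero by \eqref{eq:positive}. For $\lambda$ and $h$ as in (ii), the polynomial
$\lambda(P(\tau))-h(\tau-\tau^0)\lambda_0(P(\tau))$ has degree at most $2D+4$
and vanishes on $G$ by \eqref{eq:positive}. It is identically zero, which
proves (ii).
\end{proof}

\subsection{A quadratic objective with high singularity degree}

\begin{thm}\label{thm:objective}
There is an absolute constant $c>0$ with the following property. Consider a
formulation of size $N$ in $n\geq2$ variables, and suppose that
\[
s:=\left\lfloor\frac{c\,n^{1/5}}{(\log N)^{14}}\right\rfloor\geq1.
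\]
Then there is a quadratic polynomial $f$ with integer coefficients such that
\[
\min_{x\in\{0,1\}^n}f(x)=\min_{Z\in\mathcal S}[f]_Z=0,
\]
and the optimal set $\mathcal F=\{Z\in\mathcal S\mid[f]_Z=0\}$ has
$\sd(\mathcal F)\geq s$ and no error bound with exponent greater than $2^{-s}$.
\end{thm}

\begin{proof}
Since $s\leq n\leq N$, we may take $D=O(\log N)$ in \eqref{eq:parameters}. Use
the entries of $x\in\Omega$ as binary variables. For each pair of distinct
entries $a,b$ in the same block, use four more variables
$v^{00}_{ab},v^{01}_{ab},v^{10}_{ab},v^{11}_{ab}$. A block has
$wMq\leq8s^2D^{35}$ entries, so at most $192s^5D^{70}$ variables are used. This
is at most $n$ when $c$ is small.

Embed $\Omega$ in $\{0,1\}^n$ by letting $v^{\alpha\beta}_{ab}$ indicate that
$(x_a,x_b)=(\alpha,\beta)$ and setting the unused variables to zero. Apply
Theorem~\ref{thm:interpolation} to the lifts of the embedded points, with
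$\lambda_0(Z)=[1]_Z$. We obtain $\ell_1,\ldots,\ell_s$ and
$Z(t)\in\mathcal S$.

Let $\hat\ell_i$ be the affine function obtained from $\ell_i^2$ by replacing
$x_a^2$ with $x_a$ and $x_ax_b$ with $v^{11}_{ab}$. Let $f_0$ be the sum, over
all the pairs above, of the squares of
\begin{equation}\label{eq:gadget}
x_a-v^{10}_{ab}-v^{11}_{ab},\qquad
x_b-v^{01}_{ab}-v^{11}_{ab},\qquad
1-v^{00}_{ab}-v^{01}_{ab}-v^{10}_{ab}-v^{11}_{ab}.
\end{equation}
With $\ell_{s+1}:=0$, define
\[
f:=f_0+\sum_{i=1}^s(\hat\ell_i-\ell_{i+1})^2.
\]
By \eqref{eq:cs}, $[f]_Z\geq0$ on $\mathcal S$. On the embedded points,
$f=\sum_i(\ell_i^2-\ell_{i+1})^2$. The $\ell_i$ have a common zero, so both
minima are zero.

Let $Z\in\mathcal F$, and write $\pi(Z)$ as a Gram matrix. Its vectors satisfy
the three linear relations given by \eqref{eq:gadget}. Suppress the subscript
$ab$. The equation $[x_a^2]_Z=[x_a]_Z$, together with the same equations for
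the variables $v^{\alpha\beta}$, gives $[v^{10}v^{11}]_Z=0$. Similarly,
$[v^{01}v^{11}]_Z=0$. Using $[(1-v^{00})^2]_Z=[1-v^{00}]_Z$ and the third
relation then gives $[v^{01}v^{10}]_Z=0$. Hence $[x_ax_b]_Z=[v^{11}]_Z$, and
therefore
\[
[\ell_i^2]_Z=[\hat\ell_i]_Z=[\ell_{i+1}]_Z\qquad(i=1,\ldots,s).
\]
Repeated use of \eqref{eq:cs} gives $[\ell_1]_Z=0$.

Finally, take $t=(\theta,\theta^2,\theta^4,\ldots,\theta^{2^{s-1}})$.
Theorem~\ref{thm:interpolation}(ii) gives
\[
[\ell_1]_{Z(t)}=\theta,\qquad[f]_{Z(t)}=\theta^{2^{s+1}}.
\]
Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

The change from $0$--$1$ to $\pm1$ variables identifies $B_n$ with the
elliptope of order $n+1$, and identifies quadratic objectives, up to constants,
with cut functions having signed weights. Thus every polynomial-size refinement
of the standard Max-Cut relaxation has an instance whose optimal set has
singularity degree at least $n^{1/5-o(1)}$.

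\section{Conclusion}

High singularity degree is a property of all compact semidefinite formulations
that are at least as strong as the Shor relaxation. Under linearized quadratic
constraints, no formulation of size $2^{o(\sqrt n)}$ improves the worst-case
value $n$ by a constant factor, and bounded singularity degree requires size
$2^{\Theta(n)}$. Without constraints, the optimal sets of every polynomial-size
formulation still have polynomially growing singularity degree. In both
settings, the distance to the solution set is detected by an affine function of
the original variables, so the weak error bounds are not caused by the
auxiliary variables.

Two quantitative questions remain open. We do not know whether the factor
$\log n$ in Theorem~\ref{thm:constraints} is necessary for formulations of size
$2^{cn}$. We also do not know whether the exponent $1/5$ in
Theorem~\ref{thm:objective} can be raised to one.

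\appendix

\section{Details of the parameter estimates}\label{app:parameters}

All estimates below are uniform over $s,N\leq2^D$ as $D\to\infty$. The choice
of $d$ gives $p^d<D^{3D}$. Since $p\geq sD^{16}$ and $m=2sD^3$, we have
$d<D<m\leq p$ and
\[
R\leq pD^{3D},\qquad q^d\leq D^{6D},\qquad\eta\leq4^Dp^{-D}.
\]
The first term of $R^2\varepsilon$ therefore satisfies
\[
16R^3q^d\eta\leq16\cdot4^DD^{15D}p^{3-D}\leq16D^{48}(4/D)^D\longrightarrow0.
\]
For the second term, $\log p=O(D)$ gives $\log(R^2q^m)=O(sD^4)$, while
$p/8\geq sD^{16}/8$. Hence $R^2q^me^{-p/8}\to0$. Next,
\[
(4M)^D\delta\leq4\cdot16^DD^{2D}D^{-3D}=4(16/D)^D\longrightarrow0.
\]
This proves \eqref{eq:estimates} for large $D$.

For condition (c) in the proof of Theorem~\ref{thm:interpolation}, the number
of active triples of a given type is binomial with parameters
$\lfloor D^2/3\rfloor$ and $1/4$. By Hoeffding's inequality, it is smaller than
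$2D$ with probability $e^{-\Omega(D^2)}$. There are at most $2D\cdot2^D$ types,
so the probability that (c) fails tends to zero.

\end{document}
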